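\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{result}{Result}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nest}{\mathrm{nest}}
\newcommand{\all}{\mathrm{all}}

\title{\bf The cost of not knowing the prevalence in multistage group testing: nested and bounded-storage benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ specimens, affected independently with an unknown probability $p$, are to be classified by error-free group tests. The loss of a procedure is its expected number of tests minus that of the best procedure for known $p$ in a benchmark class. For the benchmark of nested procedures, we show that the minimax loss over all procedures, nested or not, is asymptotic to $\gamma\sqrt N$ with an explicit constant $\gamma\approx0.178$. A simple plug-in rule attains it. We then allow as benchmark any procedure that holds at most $m$ unclassified specimens at a time. Although the best such procedure is not known, we show that the minimax loss is at most $C(\sqrt N+m\log^2N)$ for an absolute constant $C$. Its order is therefore exactly $\sqrt N$ for $2\le m\le\sqrt N/\log^2N$. For a completely unrestricted benchmark we prove only that the minimax loss lies between $(\gamma-o(1))\sqrt N$ and $o(N)$.
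\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this article is to measure how many extra tests a laboratory must perform because it does not know the prevalence of the condition for which it is screening. We use the binomial model of \cite{D1943}. Each of $N$ specimens is affected with probability $p=1-q$, independently of the others. A test on a pool is positive exactly when the pool contains an affected specimen, and every specimen must be classified without error.

For known $p$, \cite{S1978} found the best group size for Dorfman's two-stage procedure. \cite{SG1959} introduced the more efficient nested procedures, whose optimal number of tests per specimen has a closed form (\citealp{ZP2016}; see also \citealp{A2019}). \cite{U1960} showed that individual testing is optimal among all procedures when
\[
p\ge p_1=(3-\sqrt5)/2\approx0.382 .
\]
For general $p$ the optimal procedure is not known.

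For unknown $p$, \cite{SG1966} and \cite{ST1990} developed Bayesian procedures. \cite{MA2015} proposed a minimax criterion, with a loss of the type used by \cite{R1952}, and found that the minimax Dorfman group size is $8$. They pointed to more general algorithms as an open direction. Later they treated the Sterrett procedure and examined numerically how the optimal nested procedure behaves when $p$ is misspecified \citep{MA2019}. In these minimax designs the group size never changes, so the total loss is proportional to $N$. A separate literature compares worst-case numbers of tests up to a constant factor \citep{DH1993,W2023}.

A multistage procedure can learn $p$ as it goes. If arbitrary yes-or-no questions were permitted, this would be the problem of universal coding, and the loss would be $\frac12\log_2N+O(1)$ \citep{KT1981}. With group tests the loss is much larger. We prove two results.

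First, relative to the optimal nested procedure, the minimax loss is $(\gamma+o(1))\sqrt N$ with $\gamma\approx0.178$ (Result~\ref{res:nested}). The least favorable prevalences lie next to Ungar's cutoff. The plug-in rule that attains this value is familiar from adaptive Golomb coding \citep{MSW2000}, and a loss of order $\sqrt N$ in choosing between two nearly equivalent actions goes back to \cite{V1960}. The main work is to show that no use of overlapping pools, and no postponement of tests, can lower the constant.

Second, the order $\sqrt N$ persists when the competitor who knows $p$ may use any procedure at all that holds no more than $\sqrt N/\log^2N$ unclassified specimens at a time (Result~\ref{res:storage}). No formula for this competitor is available, and a procedure that is optimal at one prevalence might be poor at a nearby one. We avoid both difficulties by mixing real specimens with dummies so that, under a beta prior, the mixture has \emph{exactly} the distribution for which the procedure was designed.

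We do not determine the order of the minimax loss when the competitor is completely unrestricted. All proofs are in the appendices.

\section{Loss Function}
\label{sec:loss}

A specimen is \emph{classified} once its status is logically implied by the test results. A \emph{procedure} chooses pools one after another, possibly at random, until all specimens are classified. Without loss of generality, it never pools a classified specimen and never performs a test whose result is already implied. There are then finitely many nonrandomized procedures, and every procedure is a mixture of them. Let $E(A,p)$ be the expected number of tests of procedure $A$.

A procedure is \emph{nested} if, whenever some positive pool contains no specimen classified as affected, the next pool is a proper subset of the unclassified part of the most recent such pool.

To define the second class, think of the untested specimens as waiting in a queue, from which they are drawn one at a time. A specimen is \emph{held} from the moment it is drawn until it is classified, and only held specimens can be pooled. A procedure has \emph{storage} $m$ if it never holds more than $m$ specimens. Any procedure applied to successive batches of size $m$ has storage $m$; this covers hierarchical and array designs. The class also contains procedures whose pools overlap in an arbitrary way and that never empty their storage before the end.

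Let $E^*_{\nest}(N,p)$, $E^*_m(N,p)$ and $E^*_{\all}(N,p)$ be the minimum of $E(A,p)$ over nested procedures, over procedures with storage $m$, and over all procedures. For each benchmark $\mathcal C\in\{\nest,m,\all\}$ define
\begin{equation}
\label{eq:loss}
L_{\mathcal C}(A,p)=E(A,p)-E^*_{\mathcal C}(N,p),\qquad
R_{\mathcal C}(N)=\inf_A\ \sup_{0<p<1}L_{\mathcal C}(A,p).
\end{equation}
The infimum is always over \emph{all} procedures that do not depend on $p$. Clearly $R_2(N)\le R_m(N)\le R_{\all}(N)$ for $m\ge2$.

Throughout, $C$ denotes an absolute constant that may change from line to line, $\log$ is the natural logarithm, and $\Phi$ is the standard normal distribution function.

\section{Minimax Solution for the Nested Benchmark}
\label{sec:nested}

We first recall the solution for known $p$. For $k\ge1$ put $a=\lfloor\log_2k\rfloor$ and $c=2^{a+1}-k$, so that $1\le c\le k$. Procedure $G_k$ repeats the following cycle. Test the first $k$ unclassified specimens together. If the result is positive, locate the first affected one by binary search, using $a$ tests if it is among the first $c$ and $a+1$ tests otherwise. At the end of the queue, missing specimens are treated as unaffected. This procedure is nested and has storage $k$. In particular, $G_1$ is individual testing and $G_2$ is pairwise testing.

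On average a cycle uses $(a+1)(1-q^k)+q^c$ tests and classifies $g_k=1+q+\dots+q^{k-1}$ specimens. The number of tests per specimen is therefore
\begin{equation}
\label{eq:fk}
f_k(p)=(a+1)p+q^c/g_k .
\end{equation}
The minimum $f(p)=\min_kf_k(p)$ is attained at $k(p)$, the smallest $k$ with $q^k+q^{k+1}\le1$. It is known that $E^*_{\nest}(N,p)/N\to f(p)$ \citep{ZP2016}. The reason is that a nested procedure yields a prefix code for each gap between affected specimens, and no such code has mean length below $f(p)/p$ \citep{GV1975}. Since $E^*_{\nest}$ is subadditive in $N$,
\begin{equation}
\label{eq:nestlower}
E^*_{\nest}(N,p)\ge Nf(p).
\end{equation}

The optimal group size changes between $k$ and $k+1$ at the root $p_k$ of $q^k+q^{k+1}=1$. The first root $p_1$ is Ungar's cutoff. Define
\[
\kappa_k=f_{k+1}'(p_k)-f_k'(p_k),\qquad \sigma_k=\sqrt{p_k(1-p_k)},
\]
\[
\gamma_0=\max_{\theta>0}\ \theta\int_0^1\Phi(-\theta\sqrt u)\,du\approx0.2649,\qquad
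\gamma=\gamma_0\kappa_1\sigma_1=\gamma_0\,\frac{5-\sqrt5}{2}\sqrt{\sqrt5-2}\approx0.178 .
\]

For unknown $p$ we use the following nested procedure $A^*$.

\medskip\noindent
{\bf Step 1}: Test the first specimen individually.

\noindent
{\bf Step 2}: For $i=1,2,\dots$, let $S$ be the number of affected specimens among the first $t=i^3$, and put $r=(S+1)/(t+2)$. Apply $G_{k(r)}$ to specimens $i^3+1,\dots,\min\{(i+1)^3,N\}$.

\begin{result}
\label{res:nested}
As $N\to\infty$,
\[
R_{\nest}(N)=(\gamma+o(1))\sqrt N ,
\]
and $A^*$ attains this value asymptotically. Moreover, for every fixed $U\in(0,1]$,
\begin{equation}
\label{eq:bounded}
\limsup_{N\to\infty}\ N^{-1/2}\sup_{0<p<U}L_{\nest}(A^*,p)\le\gamma_0\max_{k:\,p_k\le U}\kappa_k\sigma_k .
\end{equation}
\end{result}

Table~\ref{tab} lists the first constants in \eqref{eq:bounded}. Together with Lemma~\ref{lem:G}(iv), it shows that the right side of \eqref{eq:bounded} is at most $0.068$ for every $U<p_1$. The procedure does not need to know $U$.

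\begin{table}[ht]
\caption{Prevalences at which the optimal group size changes}
\label{tab}
\begin{center}
\begin{tabular}{c|cccc}
$k$ & 1 & 2 & 3 & 4\\ \hline
$p_k$ & 0.382 & 0.245 & 0.181 & 0.143\\
$\kappa_k$ & 1.382 & 0.596 & 0.556 & 0.271\\
$\gamma_0\kappa_k\sigma_k$ & 0.178 & 0.068 & 0.057 & 0.025
\end{tabular}
\end{center}
\end{table}

The lower bound rests on the next statement. Near Ungar's cutoff, an arbitrary procedure does no better than a sequence of choices between individual and pairwise testing, with the $j$th choice based on only $j-1$ observations.

\begin{pro}
\label{pro:lower}
For every procedure $A$ there are functions $d_j:\{0,1\}^{j-1}\to[0,1]$, $1\le j\le N$, not depending on $p$, such that for $0.377\le p\le0.39$,
\[
E(A,p)\ge N+\{f_2(p)-1\}\sum_{j=1}^N\EE_p\,d_j(\xi_1,\dots,\xi_{j-1}),
\]
where $\xi_1,\xi_2,\dots$ are independent Bernoulli$(p)$ variables.
\end{pro}

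Proposition~\ref{pro:lower} and the lower bound in Result~\ref{res:nested} are proved in Appendix~\ref{app:lower}. The upper bound is proved in Appendix~\ref{app:plug}.

\section{Bayesian Construction}
\label{sec:bayes}

We now show how to use a procedure designed for one prevalence when the true prevalence is uncertain.

\subsection{Dummy Specimens}

A procedure $B$ for $n$ specimens can be run on $n$ \emph{slots}. Each time $B$ draws, we fill the slot either with the next real specimen or with a \emph{dummy}, whose status we invent. Each test requested by $B$ can be answered with at most one real test. When $B$ classifies a slot containing a real specimen, that specimen is classified too, so the storage does not increase. If we began with $n$ real specimens and used $D$ dummies, then $D$ untouched specimens are left over and must be classified separately.

Suppose some method of filling a slot makes it affected with a known probability $x$. We can change this probability to $x'$ by using a dummy instead with probability $\eta(x,x')$. If $x'<x$, the dummy is unaffected and $\eta=(x-x')/x$. If $x'>x$, it is affected and $\eta=(x'-x)/(1-x)$. In both cases
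\begin{equation}
\label{eq:eta}
\eta(x,x')\le|x-x'|/\mu\qquad\text{if one of $x,x'$ equals $\mu\in(0,1/2]$}.
\end{equation}

\subsection{Beta Prior}

Let the prevalence $P$ have the Beta$(\alpha,\beta)$ distribution, and put $\nu=\alpha+\beta$ and $\mu=\alpha/\nu$. Consider the moment when a slot is to be filled. Suppose $j$ real specimens have been drawn and $h$ of them are unclassified. Let $y$ and $z$ be the numbers of affected specimens among the classified and the unclassified ones. Given all their statuses, the next real specimen is affected with probability
\[
\rho=\frac{\alpha+y+z}{\nu+j}.
\]
We cannot change $\rho$ to $\mu$ directly, because $z$ is not observed.

The following \emph{balanced draw} removes $z$. With probability $h/(\nu+j+h)$, choose one of the $h$ unclassified specimens at random, test it individually, and fill the slot with a dummy of the \emph{opposite} status. Otherwise, fill the slot with the next real specimen. The slot is then affected with probability
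\begin{equation}
\label{eq:balance}
\lambda=\frac{h-z}{\nu+j+h}+\frac{\alpha+y+z}{\nu+j+h}=\frac{\alpha+y+h}{\nu+j+h},
\end{equation}
which is known. We fill every slot by a balanced draw, with $\lambda$ changed to $\mu$ as described above. The extra individual tests are not reported to $B$. The construction is in the spirit of a Bernoulli factory \citep{KO1994}, except that most of the input coins are passed on without being looked at.

\begin{pro}
\label{pro:urn}
Let $B$ be a nonrandomized procedure for $n$ specimens with storage $m$, and assume $\alpha\ge1$ and $\mu\le1/2$. Under the joint distribution of $P$, the specimens and the randomization:
\begin{enumerate}
\item[(i)] the statuses of the slots are independent Bernoulli$(\mu)$ variables;
\item[(ii)] the expected number of extra individual tests is at most $nm/\nu$;
\item[(iii)] the number $D$ of dummies satisfies $\EE\{D(2\mu+P)\}\le n\bigl(4\sqrt{\mu/\nu}+6m/\nu\bigr)$.
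\end{enumerate}
\end{pro}

By (i), the expected number of tests requested by $B$ is exactly $E(B,\mu)$, however sensitive $B$ may be to the prevalence.

\section{Minimax Loss for Bounded Storage}
\label{sec:storage}

Fix $m$. Procedure $A_m$ tests the first eight specimens individually and then works in stages. When $t$ specimens have been classified, the next stage treats $n=\min(t,N-t)$ new ones. Let $r$ be the proportion of affected specimens among the first $t$, and put
\begin{equation}
\label{eq:par}
\alpha=1+\frac{tr}{8},\quad \beta=1+\frac{t(1-r)}{8},\quad
\mu=\frac{\alpha}{\alpha+\beta},\quad
\ell=\log_2\frac8\mu,\quad \delta=\sqrt{\frac\mu t}.
\end{equation}

\noindent
{\bf Case 1}: $r>1/2$. Test individually.

\noindent
{\bf Case 2}: $r\le1/2$ and $2\mu\ell\le1/m$. Use $G_k$ with $k=\lceil1/\mu\rceil$.

\noindent
{\bf Case 3}: $r\le1/2$ and $2\mu\ell>1/m$. Put $k=\min(m,\lceil1/\mu\rceil)$, and let $B$ be a nonrandomized procedure attaining $E^*_m(n,\mu)$. Let $B^\circ$ be the procedure that runs $B$ as in Proposition~\ref{pro:urn} and applies $G_k$ to the specimens left over. Choose $\zeta$ uniformly from $[0,\delta]$. Run $B^\circ$ itself on $n$ slots, each of which independently receives an affected dummy with probability $\zeta$. Again apply $G_k$ to the specimens left over.

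\medskip
The random shift $\zeta$ turns the Bayesian guarantee into one that holds at every $p$. Since $B^\circ$ has storage $m$, its loss is nonnegative. A small average loss under the prior therefore implies a small average loss over the interval of prevalences produced by the shift.

\begin{result}
\label{res:storage}
There is an absolute constant $C$ such that for all $N\ge2$, $m\ge2$ and $0<p<1$,
\[
E(A_m,p)\le E^*_m(N,p)+C\bigl(\sqrt N+m\log^2N\bigr).
\]
Also, $R_m(N)\ge(\gamma-o(1))\sqrt N$ uniformly in $m\ge2$. Hence, as $N\to\infty$, $R_m(N)$ is of exact order $\sqrt N$, uniformly for $2\le m\le\sqrt N/\log^2N$.
\end{result}

\begin{cor}
\label{cor:all}
$R_{\all}(N)\ge(\gamma-o(1))\sqrt N$ and $R_{\all}(N)=o(N)$.
\end{cor}

The proofs are in Appendix~\ref{app:storage}. Note that the storage bound is imposed on the benchmark; in Case~2 the procedure $A_m$ itself uses larger pools. Note also that $A_m$ calls an optimal procedure for known prevalence, and we make no claim that this can be computed efficiently.

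\section{Summary}

Relative to the best nested procedure, not knowing the prevalence costs asymptotically about $0.178\sqrt N$ tests in the worst case. Re-estimating the group size from time to time achieves this, and no more elaborate design improves the constant. Relative to arbitrary procedures with storage up to $\sqrt N/\log^2N$, the cost is still of order $\sqrt N$. For this class, the problem with unknown $p$ therefore reduces to the problem with known $p$, with an error of the smallest possible order.

Whether $R_{\all}(N)$ is of order $\sqrt N$ remains open. By Result~\ref{res:storage}, it would suffice to prove a statement about known $p$ alone: that limiting the storage to $\sqrt N/\log^2N$ costs $O(\sqrt N)$ tests, uniformly in $p$.

\appendix

\section{Properties of the Procedures $G_k$}

\begin{lem}
\label{lem:G}
\begin{enumerate}
\item[(i)] On $n$ specimens, $E(G_k,p)\le nf_k(p)+2+\log_2k$.
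\item[(ii)] $f_k(0)=1/k$ and $a\le f_k'\le a+2$. In particular, $f_k(p)\le1/k+(2+\log_2k)p$.
\item[(iii)] $f_{k(p)}(p)=f(p)$ and $1/3\le p\,k(p)\le2$.
\item[(iv)] $\kappa_1=(5-\sqrt5)/2$, and $0<\kappa_k\le4.8\,p_k$ for $k\ge2$. The product $\kappa_k\sigma_k$ is largest at $k=1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Extend the queue by independent specimens, and run complete cycles until the first $n$ are classified. This uses at least as many tests as $G_k$. The last cycle ends within $k$ places of position $n$, and no later than the first affected specimen after it. So at most $n+g_k$ specimens are classified on average. By Wald's identity the expected number of tests is at most $(n+g_k)f_k$. Here $g_kf_k$ is the mean cost of a cycle, which is at most $a+2$.

(ii) The derivative of $q^c/g_k$ with respect to $q$ is $cq^{c-1}/g_k-q^cg_k'/g_k^2$. Both terms lie in $[0,1]$. Indeed $cq^{c-1}\le g_k$ because $c\le k$, and $g_k'\le g_k^2$ by comparison of coefficients.

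(iii) From \eqref{eq:fk}, also when $k+1$ is a power of two,
\begin{equation}
\label{eq:diff}
f_{k+1}(p)-f_k(p)=\frac{p^2q^{c-1}(1-q^k-q^{k+1})}{(1-q^k)(1-q^{k+1})}.
\end{equation}
This proves the first claim. For $k=k(p)$ we have $1\ge q^k+q^{k+1}\ge2-(2k+1)p$ and $q^{k-1}>1/2$. Hence $kp\ge1/3$ and $(k-1)p<\log2$.

(iv) At $p=p_k$ we have $q^k=1/(1+q)$, and \eqref{eq:diff} gives
\[
\kappa_k=p^2q^{c-3}(1+q)^2\Bigl(k+\frac q{1+q}\Bigr).
\]
For $k=1$ this equals $(5-\sqrt5)/2$. For $k\ge2$ we have $p<1/4$ and $kp<\log2$, so
\[
\kappa_k\le p\,(7/3)^2(5/4)\log2\le4.8\,p<\kappa_1 .
\]
Finally, $\sigma_k<\sigma_1$ for $k\ge2$.
\end{proof}

\section{Lower Bound for All Procedures}
\label{app:lower}

Let $A$ be a nonrandomized procedure, viewed as a binary tree. An internal node $v$ has a pool $S_v$ of size $k_v$. Let $X\in\{0,1\}^N$ be the vector of statuses, with $1$ for affected. For a configuration $x$, let $x^v$ be the result of making all members of $S_v$ unaffected. No member of $S_v$ has been in a negative pool before $v$. Consequently,
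\begin{equation}
\label{eq:mono}
\text{if $x$ reaches $v$, it still does so after members of $S_v$ are made affected.}
\end{equation}
Let $F_v$ be the event that $X$ reaches $v$ but $X^v$ does not. Define
\begin{align*}
n_v&=\PP(X\text{ reaches }v\text{ and }S_v\text{ is negative}),\\
u_v&=\PP(F_v,\text{ and exactly one member of }S_v\text{ is affected}),\\
w_v&=\PP(F_v,\text{ and at least two members of }S_v\text{ are affected}).
\end{align*}

The next lemma is a quantitative form of Ungar's theorem. Like his proof, it compares configurations that differ inside one pool.

\begin{lem}
\label{lem:count}
Put $b_k=q^{-k}-q^{-1}-(k-1)$. For $0<p<1$,
\[
E(A,p)\ge N+\sum_v\bigl(b_{k_v}n_v+w_v\bigr).
\]
\end{lem}

\begin{proof}
The probability that $X^v$ reaches $v$ is $q^{-k_v}n_v$. By \eqref{eq:mono},
\begin{equation}
\label{eq:reach}
\PP(X\text{ reaches }v)=q^{-k_v}n_v+u_v+w_v .
\end{equation}
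Every unaffected specimen belongs to exactly one negative pool, so $\sum_vk_vn_v=Nq$. Summing \eqref{eq:reach} over $v$, we see that it is enough to prove
\begin{equation}
\label{eq:inject}
\sum_vu_v\ge\frac pq\sum_v(k_v-1)n_v .
\end{equation}

Take a node $v$ and a configuration $x$ that reaches $v$ and tests negative there. For $i\in S_v$, let $x+e_i$ be $x$ with specimen $i$ made affected. These $k_v$ configurations all reach the positive child of $v$, and they end in different leaves. Their paths therefore split at exactly $k_v-1$ nodes $v'$.

At such a node, one of them tests negative and another, $x'=x+e_i$, tests positive. Thus $x$ has no affected member in $S_{v'}$, and $i$ is the only affected member of $S_{v'}$ under $x'$. Moreover $(x')^{v'}=x$, which does not reach $v'$. So $x'$ is counted in $u_{v'}$, with probability $p/q$ times that of $x$.

The pair $(v',x')$ determines $x=(x')^{v'}$. It also determines $v$, as the node at which the paths of $x$ and $x'$ part. No pair is counted twice, and \eqref{eq:inject} follows.
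\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
By averaging, it suffices to treat nonrandomized $A$. Let $0.377\le p\le0.39$.

\smallskip\noindent
{\it Step 1: large pools.}
For $k\ge3$ we have $q^kb_k=1-q^{k-1}-(k-1)q^k\ge1/10$, since this expression increases with $k$ and the bound holds at $k=3$. By \eqref{eq:mono}, the event $F_v$ is preserved when two fixed members of $S_v$ are made affected. Hence $w_v\ge p^2(u_v+w_v)\ge(u_v+w_v)/10$ when $k_v\ge2$.

Let $Q$ be the expected number of tests of size at least three, and put $Z=\sum_{k_v=2}n_v$ and $W=\sum_{k_v=2}w_v$. Since $b_1=0$, Lemma~\ref{lem:count} and \eqref{eq:reach} give
\begin{equation}
\label{eq:ZWQ}
E(A,p)\ge N+b_2Z+W+Q/10 .
\end{equation}

\smallskip\noindent
{\it Step 2: an observer.}
An observer follows the procedure and may inspect specimens without telling it. For the observer, each specimen is \emph{known}, \emph{paired} or \emph{fresh}. Initially all are fresh.

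A test is \emph{regular} if its pool consists of two fresh specimens. The observer sees only its result. After a negative result both specimens are known, and after a positive result they are paired with each other.

In any other test, the observer inspects the members that are not yet known, in order of their labels. The inspection stops as soon as the pool contains a known affected specimen or all its members are known. Inspecting a paired specimen dissolves its pair. If it is unaffected, its partner becomes known to be affected. If it is affected, its partner becomes fresh.

The observer's record determines all test results. By induction, given the record, the fresh specimens and the pairs are mutually independent. Each fresh specimen is Bernoulli$(p)$, and each pair is conditioned only on being positive. When the procedure ends, every specimen is known.

\smallskip\noindent
{\it Step 3: irregular tests of size two.}
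Call a test of size two \emph{overlapping} if neither member is known and at least one is paired. Let $I$ be the expected number of these tests. Consider one with pool $\{i,j\}$, where $i$ is paired with $i'$. We have $i'\ne j$, since otherwise the result would be implied. Given the record, with probability at least $pq/(1+q)\ge1/10$ both $i$ and $j$ are affected and $i'$ is not. In that case $F_v$ occurs, because making $i$ unaffected would change the earlier result for $\{i,i'\}$. Hence $I\le10W$.

A negative test of size two that is neither regular nor overlapping contains a known unaffected specimen. The procedure has not classified this specimen, so it was inspected during an earlier positive test. That test was overlapping or had size at least three. Each such specimen lies in only one negative pool. Furthermore, every inspection finds an affected specimen with probability at least $p$, so one test uncovers on average at most $q/p\le2$ unaffected specimens.

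Let $Z_0$ be the expected number of negative regular tests. We have shown that
\[
0\le Z-Z_0\le I+2(I+Q)\le30(W+Q/10).
\]
In our range of $p$, $b_2=(1-q-q^2)/q^2\ge-1/30$. Thus \eqref{eq:ZWQ} implies
\begin{equation}
\label{eq:Z0}
E(A,p)\ge N+b_2Z_0 .
\end{equation}

\smallskip\noindent
{\it Step 4: the available information.}
We generate the observer's record by reading $\xi_1,\xi_2,\dots$ in order. Inspection of a fresh specimen reads one value, which is its status. A regular test reads one value and, if this is $0$, a second one. The test is negative if both are $0$. If it is positive, the first value is stored, and becomes the status of whichever member of the pair is inspected first.

Given the record, the stored values of the existing pairs are independent, and each equals $1$ with probability $p/(1-q^2)$. The record therefore has the correct distribution. Each value read corresponds to exactly one specimen becoming known, so exactly $N$ values are read.

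Let $d_j=1$ if $\xi_j$ is read by a regular test, and $d_j=0$ otherwise. This is a function of $\xi_1,\dots,\xi_{j-1}$ that does not involve $p$. A regular test reads $1+q$ values on average and is negative with probability $q^2$. Hence
\[
Z_0=\frac{q^2}{1+q}\sum_{j=1}^N\EE_p\,d_j .
\]
By \eqref{eq:diff}, $b_2q^2/(1+q)=f_2(p)-1$. Substitution in \eqref{eq:Z0} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Results~\ref{res:nested} and~\ref{res:storage}]
Fix $\theta>0$ and put $p_\pm=p_1\pm\theta\sigma_1/\sqrt N$. Let $L$ stand for $L_{\nest}$ or $L_2$. By Lemma~\ref{lem:G}(i), both benchmarks are at most $\min\{N,Nf_2(p)+3\}$. For large $N$, Proposition~\ref{pro:lower} gives
\begin{align*}
L(A,p_+)&\ge\{f_2(p_+)-1\}\sum_j\EE_{p_+}d_j,\\
L(A,p_-)&\ge\{1-f_2(p_-)\}\sum_j\EE_{p_-}(1-d_j)-3 .
\end{align*}
Both factors in braces are asymptotic to $\kappa_1\sigma_1\theta/\sqrt N$.

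The quantity $\EE_{p_+}d_j+\EE_{p_-}(1-d_j)$ is the sum of the error probabilities of a test between $p_+$ and $p_-$ based on $j-1$ observations. By the Neyman--Pearson lemma and the central limit theorem, its minimum tends to $2\Phi(-\theta\sqrt u)$ when $j/N\to u>0$. Averaging the two losses and using bounded convergence, we obtain, uniformly in $A$,
\[
\max_\pm L(A,p_\pm)\ge\Bigl\{\kappa_1\sigma_1\theta\int_0^1\Phi(-\theta\sqrt u)\,du-o(1)\Bigr\}\sqrt N .
\]
Now maximize over $\theta$, and recall that $R_m(N)\ge R_2(N)$.
\end{proof}

\section{Loss of the Plug-in Procedure}
\label{app:plug}

\begin{proof}[Proof of the upper bounds in Result~\ref{res:nested}]
By Lemma~\ref{lem:G}(iv), it suffices to prove \eqref{eq:bounded}. Let $S$ be binomial$(t,p)$, let $r=(S+1)/(t+2)$, and put
\[
\Delta_t(p)=\EE f_{k(r)}(p)-f(p).
\]
We first show that
\begin{equation}
\label{eq:Delta}
\Delta_t(p)\le C\bigl\{\sqrt{p/t}+t^{-1}\log(2t)\bigr\}.
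\end{equation}
Write $k=k(r)$ and $l=k(p)$. Since $f_k(r)\le f_l(r)$, parts (ii) and (iii) of Lemma~\ref{lem:G} give
\[
f_k(p)-f_l(p)\le|p-r|\,\{3+|\log_2(k/l)|\}\le C|p-r|\,(r/p+p/r).
\]
Suppose $p\ge1/t$. Then $\EE(r-p)^2\le2p/t$ and $\EE(r/p)^2\le6$. Also $\EE(p/r)^2\le3$, because
\[
\EE\frac1{(S+1)(S+2)}\le\frac1{(t+1)(t+2)p^2}.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:Delta}. If $p<1/t$, use instead $f_k(p)\le3r+Cp\log(2t)$ and $\EE r\le2/t$.

Procedure $A^*$ has at most $N^{1/3}$ stages, and its group sizes are at most $2(N+2)$. For $u>1/N$, let $t(u)$ be the largest cube smaller than $\lceil uN\rceil$. By Lemma~\ref{lem:G}(i) and \eqref{eq:nestlower},
\[
N^{-1/2}L_{\nest}(A^*,p)\le\int_{1/N}^1\sqrt N\,\Delta_{t(u)}(p)\,du+O(N^{-1/6}\log N),
\]
uniformly in $p$. We have $t(u)/N\to u$ and $t(u)\ge uN/8$. By \eqref{eq:Delta}, the integrand is at most $C/\sqrt u$.

Take any sequence $p^{(N)}<U$, and pass to a subsequence with a limit $p^*\le U$. If $p^*=0$, the integrand tends to zero by \eqref{eq:Delta}. If $p^*>0$ is not one of the $p_k$, then $k(r)=k(p^{(N)})$ outside an event of exponentially small probability. Since always $f_{k(r)}\le C\log(2N)$, the integrand again tends to zero.

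Finally let $p^*=p_k$. Pass to a further subsequence on which $\sqrt N|p^{(N)}-p_k|/\sigma_k\to\theta\in[0,\infty]$. Up to an exponentially small term, $\Delta_{t(u)}(p^{(N)})$ equals $|f_{k+1}(p^{(N)})-f_k(p^{(N)})|$ times the probability that $r$ falls on the wrong side of $p_k$. If $\theta=\infty$, the integrand tends to zero by Chebyshev's inequality. Otherwise it tends to $\kappa_k\sigma_k\theta\,\Phi(-\theta\sqrt u)$ by the central limit theorem. Dominated convergence proves \eqref{eq:bounded}.
\end{proof}

\section{Proofs for Bounded Storage}
\label{app:storage}

\begin{proof}[Proof of Proposition~\ref{pro:urn}]
Consider one slot. Let $\mathcal F$ be generated by the statuses of all real specimens drawn so far, classified or not, and by all randomization used so far. The statuses of the earlier slots are $\mathcal F$-measurable. Each decision to draw depends only on the past, so $\EE(P\mid\mathcal F)=\rho$. By \eqref{eq:balance}, the slot is affected with probability exactly $\mu$ given $\mathcal F$. This proves (i).

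Since $h\le m$, an extra test is made for this slot with probability at most $m/\nu$. This proves (ii).

For the same reason $|\lambda-\rho|\le m/\nu$. By \eqref{eq:eta}, given $\mathcal F$ and $P$, the slot receives a dummy with probability at most
\[
\frac{|\lambda-\mu|}{\mu}+\frac m\nu\le\frac{|\rho-\mu|+2m/\nu}{\mu}.
\]
We have $\EE(\rho-\mu)^2\le\operatorname{Var}P\le\mu/\nu\le\mu^2$, where the last step uses $\alpha\ge1$. Thus $\EE(2\mu+P)^2\le10\mu^2$, while $\EE(2\mu+P)=3\mu$. Part (iii) follows from the Cauchy--Schwarz inequality and summation over the slots.
\end{proof}

\begin{lem}
\label{lem:stage}
Let $t\ge8$ and $n\le t$. For every $p\in(0,1)$, the expected number of tests in the corresponding stage of $A_m$ is at most $E^*_m(n,p)+C(\sqrt t+m\log t)$.
\end{lem}

\begin{proof}
Call the conditional expected number of tests given $r$, minus $E^*_m(n,p)$, the \emph{excess}. In Case~1 the excess is zero if $p\ge p_1$, by Ungar's theorem. If $p<p_1$, the excess is at most $t$, and Case~1 has probability at most $\exp\{-2t(1/2-p_1)^2\}$. So Case~1 contributes at most $C$.

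Now fix $r\le1/2$. From \eqref{eq:par},
\[
\max(r,1/t)\le\mu\le\min(1/2,\,r+8/t),\qquad 1/t\le\delta\le1/4 .
\]
Put $M=\ell(t\delta+m)$. Since $\ell\sqrt\mu\le C$ and $\ell\le C\log t$,
\begin{equation}
\label{eq:M}
M\le C(\sqrt t+m\log t).
\end{equation}
The Kullback--Leibler information between Bernoulli distributions satisfies
\begin{equation}
\label{eq:KL}
K(r,x)=r\log\frac rx+(1-r)\log\frac{1-r}{1-x}
=\int_r^x\frac{s-r}{s(1-s)}\,ds\ge\frac{(x-r)^2}{2\max(r,x)}.
\end{equation}
Put $V=tK(r,p)$. By \eqref{eq:KL}, $|p-r|\le\sqrt{2rV/t}+2V/t$, and hence
\begin{equation}
\label{eq:pmu}
n\ell\,|p-\mu|\le CM(1+V).
\end{equation}
Chernoff's bound gives $\PP(V\ge s)\le2e^{-s}$, so $\EE e^{V/2}\le3$. In view of \eqref{eq:M}, it suffices to show that the excess is at most $CMe^{V/2}$ in Cases~2 and~3.

\smallskip\noindent
{\it Case 2.}
By Lemma~\ref{lem:G}(ii), $f_k(p)\le\mu+\ell p\le1/m+\ell|p-\mu|$. A procedure with storage $m$ classifies at most $m$ specimens per test, so $E^*_m(n,p)\ge n/m$. The excess is therefore at most $n\ell|p-\mu|+\ell$, and \eqref{eq:pmu} applies.

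\smallskip\noindent
{\it Case 3, Step 1: the average under the prior.}
Here $k\le m$ and $1/k\le2\mu\ell$. By Lemma~\ref{lem:G}, applying $G_k$ to $D$ specimens of prevalence $x$ costs on average at most
\begin{equation}
\label{eq:left}
D\ell(2\mu+x)+\ell .
\end{equation}
Given specimens of prevalence $\mu$, we can fill slots so that they have prevalence $x$, run a procedure attaining $E^*_m(n,x)$, and finish with $G_k$. This has storage $m$. By \eqref{eq:eta} and \eqref{eq:left}, for every $x\in[0,1]$,
\begin{equation}
\label{eq:lip}
E^*_m(n,\mu)\le E^*_m(n,x)+3n\ell|x-\mu|+\ell .
\end{equation}
The procedure $B^\circ$ also has storage $m$, so $E(B^\circ,x)\ge E^*_m(n,x)$. It follows that
\[
\psi(x)=E(B^\circ,x)-E^*_m(n,\mu)+3n\ell|x-\mu|+\ell\ \ge\ 0\qquad\text{for all }x .
\]

Let $\pi$ be the Beta$(\alpha,\beta)$ density. Here $\nu\ge t/8$, so its standard deviation is at most $3\delta$. Proposition~\ref{pro:urn} and \eqref{eq:left} give
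\[
\int E(B^\circ,x)\pi(x)\,dx\le E^*_m(n,\mu)+\frac{nm}\nu+n\ell\Bigl(4\sqrt{\frac\mu\nu}+\frac{6m}\nu\Bigr)+\ell .
\]
Therefore
\begin{equation}
\label{eq:avg}
\int\psi(x)\pi(x)\,dx\le CM .
\end{equation}

\smallskip\noindent
{\it Case 3, Step 2: the prior near the true prevalence.}
The density $\pi$ has its mode at $r$, and $\pi(x)=\pi(r)\exp\{-tK(r,x)/8\}$. By Chebyshev's inequality, an interval of length $12\delta$ has prior probability at least $3/4$. Hence $\pi(r)\ge1/(16\delta)$.

Let $x\in J=[p,p+q\delta]$. The integral in \eqref{eq:KL} gives
\[
K(r,x)-K(r,p)\le\frac{(x-r)_+}{x}\log\frac1{1-\delta}\le2\delta\,\frac{(x-r)_+}{x}.
\]
We have $t\delta\le3+\sqrt{tr}$. Also $(x-r)_+/x\le1$, and $\sqrt r\,(x-r)_+/x\le\sqrt{2K(r,x)}$ by \eqref{eq:KL}. Thus
\[
tK(r,x)\le V+6+2\sqrt{2tK(r,x)},
\]
which implies $tK(r,x)\le2V+20$. Consequently
\begin{equation}
\label{eq:dens}
\pi(x)\ge\frac{e^{-V/4}}{C\delta}\qquad\text{for }x\in J .
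\end{equation}

\smallskip\noindent
{\it Case 3, Step 3: the random shift.}
Given $\zeta$, the slots presented to $B^\circ$ are independent with prevalence $p+q\zeta$. This prevalence is uniformly distributed on $J$. Because $\psi\ge0$, \eqref{eq:avg} and \eqref{eq:dens} give
\[
\frac1{q\delta}\int_J\psi(x)\,dx\le\frac{CMe^{V/4}}q\le CMe^{V/2}.
\]
For the last inequality, $r\le1/2$ implies $K(r,p)\ge\frac12\log(1/q)-\log2$, so that $1/q\le4e^{2V/t}\le4e^{V/4}$.

The run of $B^\circ$ thus costs on average at most $E^*_m(n,\mu)+CMe^{V/2}$. By \eqref{eq:left}, the specimens left over from the shift cost at most $2n\ell\delta+\ell\le CM$. Finally, \eqref{eq:lip} with $x=p$, together with \eqref{eq:pmu}, gives $E^*_m(n,\mu)\le E^*_m(n,p)+CM(1+V)$. The excess is at most $CMe^{V/2}$, as required.
\end{proof}

\begin{lem}
\label{lem:add}
If $n_1+\dots+n_d=N$, then $\sum_iE^*_m(n_i,p)\le E^*_m(N,p)+dm$.
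\end{lem}

\begin{proof}
Let $B$ attain $E^*_m(N,p)$, and cut the queue into consecutive blocks of sizes $n_i$. Attribute each test to the block of the most recently drawn specimen. To classify $n_i$ real specimens, run $B$ with independent Bernoulli$(p)$ dummies in the earlier blocks and the real specimens in block $i$. Stop when $B$ ends or is about to draw from the next block, and test the held real specimens individually. This procedure has storage $m$. It uses at most $m$ tests more than the number attributed to block $i$. Take expectations and sum over $i$.
\end{proof}

\begin{proof}[Proof of the upper bound in Result~\ref{res:storage}]
The stages of $A_m$ have $t=8,16,32,\dots$, with $t<N$. By Lemmas~\ref{lem:stage} and~\ref{lem:add},
\[
E(A_m,p)-E^*_m(N,p)\le8+Cm\log N+C\sum_t(\sqrt t+m\log t)\le C(\sqrt N+m\log^2N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
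The lower bound follows from $R_{\all}\ge R_2$. For the upper bound, let $\tau(p)=\inf_nE^*_{\all}(n,p)/n$. By subadditivity, the continuous functions $E^*_{\all}(2^i,p)/2^i$ decrease to $\tau$ on $[0,1]$.

Using dummies and testing the leftover specimens individually, we get $\tau(x)\le\tau(x')+\eta(x,x')$. So $\tau$ is continuous on $(0,1)$. It is continuous at the endpoints as well, since $\tau\le f_k$ for every $k$ and $\tau=1$ on $[p_1,1]$. By Dini's theorem the convergence is uniform.

Given $\varepsilon>0$, choose $m=2^i$ with $E^*_{\all}(m,p)\le m\{\tau(p)+\varepsilon\}$ for all $p$. Testing in batches of size $m$ shows that $E^*_m(N,p)\le E^*_{\all}(N,p)+\varepsilon N+m$. Result~\ref{res:storage} now gives $\limsup R_{\all}(N)/N\le\varepsilon$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Aldridge(2019)]{A2019}
Aldridge, M. (2019). Rates of adaptive group testing in the linear regime. arXiv:1901.09687.

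\bibitem[Dorfman(1943)]{D1943}
Dorfman, R. (1943). The detection of defective members of large populations. {\it Ann. Math. Statist.} {\bf 14}, 436--440.

\bibitem[Du and Hwang(1993)]{DH1993}
Du, D.-Z., Hwang, F. K. (1993). Competitive group testing. {\it Discrete Appl. Math.} {\bf 45}, 221--232.

\bibitem[Gallager and van Voorhis(1975)]{GV1975}
Gallager, R. G., van Voorhis, D. C. (1975). Optimal source codes for geometrically distributed integer alphabets. {\it IEEE Trans. Inform. Theory} {\bf 21}, 228--230.

\bibitem[Keane and O'Brien(1994)]{KO1994}
Keane, M. S., O'Brien, G. L. (1994). A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} {\bf 4}, 213--219.

\bibitem[Krichevsky and Trofimov(1981)]{KT1981}
Krichevsky, R. E., Trofimov, V. K. (1981). The performance of universal encoding. {\it IEEE Trans. Inform. Theory} {\bf 27}, 199--207.

\bibitem[Malinovsky and Albert(2015)]{MA2015}
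Malinovsky, Y., Albert, P. S. (2015). A note on the minimax solution for the two-stage group testing problem. {\it Amer. Statist.} {\bf 69}, 45--52. arXiv:1410.0979.

\bibitem[Malinovsky and Albert(2019)]{MA2019}
Malinovsky, Y., Albert, P. S. (2019). Revisiting nested group testing procedures: new results, comparisons, and robustness. {\it Amer. Statist.} {\bf 73}, 117--125. arXiv:1608.06330.

\bibitem[Merhav et~al.(2000)]{MSW2000}
Merhav, N., Seroussi, G., Weinberger, M. J. (2000). Coding of sources with two-sided geometric distributions and unknown parameters. {\it IEEE Trans. Inform. Theory} {\bf 46}, 229--236.

\bibitem[Robbins(1952)]{R1952}
Robbins, H. (1952). Some aspects of the sequential design of experiments. {\it Bull. Amer. Math. Soc.} {\bf 58}, 527--535.

\bibitem[Samuels(1978)]{S1978}
Samuels, S. M. (1978). The exact solution to the two-stage group-testing problem. {\it Technometrics} {\bf 20}, 497--500.

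\bibitem[Schneider and Tang(1990)]{ST1990}
Schneider, H., Tang, K. (1990). Adaptive procedures for the two-stage group-testing problem based on prior distributions and costs. {\it Technometrics} {\bf 32}, 397--405.

\bibitem[Sobel and Groll(1959)]{SG1959}
Sobel, M., Groll, P. A. (1959). Group testing to eliminate efficiently all defectives in a binomial sample. {\it Bell System Tech. J.} {\bf 38}, 1179--1252.

\bibitem[Sobel and Groll(1966)]{SG1966}
Sobel, M., Groll, P. A. (1966). Binomial group-testing with an unknown proportion of defectives. {\it Technometrics} {\bf 8}, 631--656.

\bibitem[Ungar(1960)]{U1960}
Ungar, P. (1960). The cutoff point for group testing. {\it Comm. Pure Appl. Math.} {\bf 13}, 49--54.

\bibitem[Vogel(1960)]{V1960}
Vogel, W. (1960). An asymptotic minimax theorem for the two armed bandit problem. {\it Ann. Math. Statist.} {\bf 31}, 444--451.

\bibitem[Wu et~al.(2023)]{W2023}
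Wu, J., Cheng, Y., Yang, Z., Chu, F. (2023). An improved adaptive algorithm for competitive group testing. arXiv:2310.09320.

\bibitem[Zaman and Pippenger(2016)]{ZP2016}
Zaman, N., Pippenger, N. (2016). Asymptotic analysis of optimal nested group-testing procedures. {\it Probab. Engrg. Inform. Sci.} {\bf 30}, 547--552.

\end{thebibliography}
\end{document}
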